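# A Trichotomy for the Mind Changes of Iterative Learners from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify all classes of languages by the number of mind changes that a deterministic iterative learner needs when it learns from an informant on a known domain of $n$ points. In the worst case over domains and orders of presentation, this number is bounded, or of order between $\sqrt n$ and $\sqrt{n\log n}$, or exactly $n$. Three kinds of finite pattern determine which case holds.

*Key words:* Inductive Inference, Iterative Learning, Mind Changes, VC Dimension, Monotonicity.

## 1 Introduction

Suppose a learner is told, for one point after another, whether the point belongs to an unknown language. It has no control over the order, and it may never see a point again. After each datum it names a language, and it succeeds if it eventually settles on a correct name. This is Gold's model of learning from an informant [Gol67].

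The learner is iterative [Wie76, LZ96] if its current conjecture is all that it remembers. A language may have many names, so such a learner can record a datum by passing to another name. Doing so is a mind change, and a datum that causes no mind change leaves no trace. The number of mind changes therefore measures how much of its input an iterative learner takes notice of. Section 2 gives the formal definitions.

Lange and Zeugmann [LZ92] asked whether strongly monotonic learners from informants, whose conjectured languages only grow, can always be made iterative. Jain [Jai09] showed that they cannot. His class has three levels: a base language, its extensions by an infinite row, and languages containing only part of a row. A learner that has settled on the base language ignores data that it needs later. Further results on iterative learning from informants appear in [JLZ07, KKS20].

Two questions lie behind such examples. How much can an iterative learner afford to ignore? Which features of a class prevent it from ignoring almost everything?

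We answer both in the following setting. A class $\mathcal L$ is restricted to a domain of at most $n$ points. The learner is deterministic, knows the domain, and chooses its own hypothesis space. Let $m_{\mathcal L}(n)$ be the number of mind changes needed on the hardest such domain. We show that there are three possibilities (Theorem 5).

* If $\mathcal L$ omits a chain and a grid of some size, then $m_{\mathcal L}$ is bounded. A chain is a nested sequence of sets. A grid consists of the empty set, some disjoint rows, and the rows with one point removed. It is a finite trace of Jain's class.
* Otherwise, if the VC dimension $d$ is finite, then $\lfloor\sqrt n\rfloor\le m_{\mathcal L}(n)\le 4\sqrt{dn\ln(n+1)}$.
* If the VC dimension is infinite, then $m_{\mathcal L}(n)=n$.

Thus chains and Jain's pattern are the only obstacles to a bound that holds uniformly on all finite domains. Moreover, for every class of finite VC dimension, a learner can discard all but a vanishing fraction of the data on arrival and still recover every label.

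Both ends of the middle range are attained up to constant factors. For $12\le d\le n$, the worst case over classes of VC dimension at most $d$ is $\Theta(\sqrt{dn\ln(en/d)})$ (Theorem 12). Grids need $\Omega(\sqrt n)$ bits of memory even if mind changes are free (Theorem 13). For strongly monotonic learners the middle case disappears (Theorem 14). Both upper bounds have versions on infinite domains (Theorems 11 and 15). The second is for countable classes and allows a memory separate from the conjecture. Both versions are effective for indexed families with decidable consistency.

Recent work on identification with restricted memory [FPP+26, KMSV26] concerns positive data. The results closest in form to ours concern prediction mistakes of learners with unrestricted memory. Transductive online learning has the rates $1$, $\log n$ and $n$ [HMS23]. In apple tasting, where only positive predictions reveal the label, a square root rate appears [RSRT24, CM24, DPR26]. The dividing lines there differ from ours. Grids are easy in transductive online learning, and singletons, which need one mind change here, are hard in apple tasting. We know of no earlier sublinear bound on the mind changes of iterative learners that covers all classes of finite VC dimension.

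## 2 Preliminaries

$N$ is the set of natural numbers, and $\triangle$ is symmetric difference. A *domain* is a nonempty set $Y\subseteq N$. A *class on $Y$* is a set of subsets of $Y$, which we call languages. We write $L(x)=1$ if $x\in L$, and $L(x)=0$ otherwise. The restriction of a class $\mathcal L$ to $Y$ is $\mathcal L|Y=\{L\cap Y:L\in\mathcal L\}$.

A *datum* is a pair $z=(x,b)\in Y\times\{0,1\}$, and $\bar z=(x,1-b)$. A language $L$ *agrees* with $z$ if $L(x)=b$, and *contradicts* $z$ otherwise. For a set $S$ of data, $\mathcal L[S]$ consists of the members of $\mathcal L$ that agree with all of $S$. We abbreviate $\mathcal L[\{(x,b)\}]$ to $\mathcal L[x,b]$.

A class on $N$ has *decidable consistency* if one can decide, given a finite $S$, whether $\mathcal L[S]\ne\emptyset$. An *indexed family* is a sequence $L_0,L_1,\dots$ for which "$x\in L_i$" is decidable in $i$ and $x$.

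An *informant* for $L$ is an infinite sequence, with repetitions allowed, whose range is $\{(x,L(x)):x\in Y\}$. We write $\Lambda$ for the empty sequence and $\diamond$ for concatenation. Any finite sequence of data with which $L$ agrees extends to an informant for $L$.

**Definition 1** [Gol67, Wie76, LZ96, Jan91] An *iterative learner* $\mathbf M$ maps finite sequences of data to conjectures so that $\mathbf M(\sigma\diamond z)$ depends only on $\mathbf M(\sigma)$ and $z$. Each conjecture names a language. Different conjectures may name the same language.

(a) $\mathbf M$ *identifies* $\mathcal L$ if, on every informant for any $L\in\mathcal L$, its conjectures converge to a name of $L$.

(b) $\mathbf M$ *ignores* $z$ after $\sigma$ if $\mathbf M(\sigma\diamond z)=\mathbf M(\sigma)$. Otherwise $z$ causes a *mind change*.

(c) $\mathbf M$ is *strongly monotonic* on $\mathcal L$ if, on informants for members of $\mathcal L$, each language it names is contained in all those it names later.

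We count every change of conjecture, including the first. Our lower bounds do not assume that the learner is recursive. On finite domains our learners are finite tables, and on infinite domains we state when they are recursive.

**Definition 2** For a nonempty class $\mathcal C$ on a finite domain, $\mathrm{mc}(\mathcal C)$ is the least $t$ such that some iterative learner identifies $\mathcal C$ with at most $t$ mind changes on every informant for a member of $\mathcal C$. For a nonempty class $\mathcal L$ on $N$, let
$$m_{\mathcal L}(n)=\max\{\mathrm{mc}(\mathcal L|Y):Y\subseteq N,\ 1\le|Y|\le n\}.$$

The learner that conjectures the set of positive points seen so far shows that $m_{\mathcal L}(n)\le n$.

**Definition 3** We use three *patterns*.

* The *cube of size $k$* consists of all subsets of $\{1,\dots,k\}$.
* The *chain of length $k$* has domain $\{1,\dots,k\}$ and consists of the sets $\{1,\dots,t\}$ for $0\le t\le k$.
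* The *grid of side $k$* has as its domain the union of disjoint rows $R_1,\dots,R_k$ of $k$ points each. It consists of $\emptyset$, the sets $R_i$, and the sets $R_i-\{x\}$ for $x\in R_i$.

A class $\mathcal L$ *contains* a pattern if the domain $P$ of the pattern can be identified with a subset of the domain of $\mathcal L$ so that, for one fixed $G\subseteq P$, every member of the pattern equals $(L\cap P)\triangle G$ for some $L\in\mathcal L$.

The set $G$ exchanges the two labels at some points, which does not affect mind changes. So if $\mathcal L$ contains a pattern $\mathcal P$ on $P$, then $\mathrm{mc}(\mathcal P)\le \mathrm{mc}(\mathcal L|P)$. A class that contains a pattern also contains the smaller patterns of the same kind.

The *VC dimension* of a class is the supremum of the sizes of the cubes it contains. The *Littlestone dimension* [Lit88] is defined as follows. We have $\mathrm{Ldim}(\emptyset)=-1$, and $\mathrm{Ldim}(\mathcal L)\ge0$ for nonempty $\mathcal L$. For $h\ge0$, $\mathrm{Ldim}(\mathcal L)\ge h+1$ iff, for some $x$, both $\mathcal L[x,0]$ and $\mathcal L[x,1]$ have dimension at least $h$.

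Besides the finite Ramsey theorem and Chernoff's bound, we use two known facts.

**(F1)** [Sau72, She72] A class of VC dimension at most $d$ on at most $n$ points has at most $\sum_{i\le d}\binom ni$ members. This is at most $(n+1)^d$, and at most $(en/d)^d$ if $1\le d\le n$.

**(F2)** [She90, Hod97] For each $k$ there is a number $h(k)$ such that every class not containing the chain of length $k$ has Littlestone dimension at most $h(k)$.

**Definition 4** Let $\mathcal M$ be a class and $G$ a subset of its domain.

(a) A *$G$-sequence* of length $m$ in $\mathcal M$ consists of points $x_1,\dots,x_m$ and languages $K_1,\dots,K_m\in\mathcal M$ such that each $K_t\triangle G$ contains $x_1,\dots,x_{t-1}$ but not $x_t$.

(b) A *$G$-star* of size $k$ in $\mathcal M$ consists of a set $P=\{y_1,\dots,y_k\}$ of $k$ points and languages $K_0,\dots,K_k\in\mathcal M$ such that $(K_0\triangle G)\cap P=P$ and $(K_j\triangle G)\cap P=P-\{y_j\}$ for $1\le j\le k$.

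The first notion is a finite form of elasticity [Wri89, MSW91]. The second comes from the star number [HY15, Han24].

## 3 Results

Our main result is the following.

**Theorem 5** *Every nonempty class $\mathcal L$ on $N$ falls under exactly one of the following cases.*

(a) *For some $k$, $\mathcal L$ contains neither the chain of length $k$ nor the grid of side $k$. Then $m_{\mathcal L}(n)$ is bounded by a number depending only on $k$.*

(b) *$\mathcal L$ has finite VC dimension $d$, and contains all chains or all grids. Then, for all $n\ge1$,*
$$\lfloor\sqrt n\rfloor\le m_{\mathcal L}(n)\le4\sqrt{dn\ln(n+1)}.$$

(c) *$\mathcal L$ has infinite VC dimension. Then $m_{\mathcal L}(n)=n$ for all $n\ge1$.*

We derive it from Theorems 6, 8 and 11.

For the general upper bound, the learner keeps a list of data that it is prepared to ignore. It can recover an ignored label as long as the opposite label was not also on the list. Weights on the languages ensure that few points get both labels listed. The weights adapt an idea of Chase and Mehalel [CM24] from apple tasting.

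**Theorem 6** *Every nonempty class $\mathcal C$ on $n$ points satisfies $\mathrm{mc}(\mathcal C)\le4\sqrt{n\ln|\mathcal C|}$. A learner achieving this can be found effectively from $\mathcal C$. Its conjecture is the list of data it has not ignored, and this conjecture is correct from the moment every point has been presented.*

PROOF. We may assume $|\mathcal C|\ge2$. Put $\lambda=\sqrt{(\ln|\mathcal C|)/n}$, so that $\lambda\le\sqrt{\ln2}$. Choose a rational $\eta$ with $0.7\lambda\le\eta\le0.75\lambda$. Then $\eta<2/3$.

Let $E$ and $D$ be lists of data. Give $K\in\mathcal C$ weight $0$ if it contradicts a datum in $E$. Otherwise give it weight $(1+\eta)^v$, where $v$ is the number of data in $D$ that $K$ contradicts. Call a datum *light* if the languages contradicting it carry at most an $\eta$ fraction of the total weight.

To *saturate $D$ for $E$* means to repeat the following step as long as possible: append to $D$ the least light datum not in $D$, and recompute the weights. Let $D(\Lambda)$ be the result of saturating the empty list for $\Lambda$. Let $D(E\diamond z)$ be the result of saturating $D(E)$ for $E\diamond z$. Every datum in $E$ is light, and therefore occurs in $D(E)$.

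The learner starts with $E=\Lambda$. On receiving $z$, it acts as follows.

(i) If $z\notin D(E)$, it appends $z$ to $E$.

(ii) If $z,\bar z\in D(E)$ and $z\notin E$, it appends $z$ to $E$.

(iii) Otherwise it ignores $z$.

No datum is appended twice. In the language named by $E$, a point $x$ has the label of the first datum about $x$ in $E\diamond D(E)$, or label $0$ if there is none.

Fix an informant for $L\in\mathcal C$, and consider the first arrival of $z=(x,L(x))$. If $z$ is appended, then $x$ is labelled correctly from then on. If $z$ is ignored, then at that time $z\in D(E)$ and $\bar z\notin D(E)$. So $z$ remains the first datum about $x$ in $D(E)$ forever. Since $\bar z$ never enters $E$, the point $x$ is again labelled correctly from then on. This proves correctness.

Suppose that steps (i) and (ii) occur $t_1$ and $t_2$ times. Before the first saturation the total weight is $|\mathcal C|$. It then changes in three ways.

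* Appending a light datum to $D$ multiplies it by at most $1+\eta^2$. This happens at most $2n$ times.
* In step (i), $z$ is not light, because $D(E)$ is saturated. So appending $z$ to $E$ multiplies the total weight by at most $1-\eta\le(1+\eta)^{-1}$.
* In step (ii), appending $z$ to $E$ does not increase it.

The $t_2$ steps of type (ii) concern distinct points. Both data about each of these points are in the final list $D$, and $L$ contradicts one of them. Since $L$ agrees with $E$, its final weight is at least $(1+\eta)^{t_2}$. Hence
$$(1+\eta)^{t_2}\le|\mathcal C|\,(1+\eta^2)^{2n}(1+\eta)^{-t_1}.$$
We have $\ln(1+\eta)\ge 2\eta/(2+\eta)\ge3\eta/4$ and $\ln|\mathcal C|=n\lambda^2$. Taking logarithms gives
$$t_1+t_2\le\frac43\Big(\frac{n\lambda^2}{\eta}+2n\eta\Big)\le\frac43\Big(\frac1{0.7}+1.5\Big)n\lambda<4n\lambda=4\sqrt{n\ln|\mathcal C|}.\qquad\blacksquare$$

The lower bounds rest on inserting an ignored datum into an informant, as in [Jai09] and [KKS20].

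**Lemma 7** *Let an iterative learner $\mathbf M$ identify a class $\mathcal C$ on a domain $Y$ with $|Y|\ge2$. Suppose that two members of $\mathcal C$ differ exactly at $x$ and both agree with $\sigma\diamond\tau$. If $\mathbf M$ ignores $(x,0)$ after $\sigma$, then it does not ignore $(x,1)$ after $\sigma\diamond\tau$.*

PROOF. Otherwise
$$\mathbf M(\sigma\diamond(x,0)\diamond\tau)=\mathbf M(\sigma\diamond\tau)=\mathbf M(\sigma\diamond\tau\diamond(x,1)).$$
Continue the first and the last of these sequences with the same infinite listing of the common data about $Y-\{x\}$. This gives informants for two different members of $\mathcal C$ on which $\mathbf M$ has the same limit, a contradiction. ∎

Call distinct points $x_1,\dots,x_r$ a *trap after $\sigma$* if, for every $j$,

* $\mathbf M$ ignores $(x_j,0)$ after $\sigma$, and
* two members of $\mathcal C$ differ exactly at $x_j$ and agree with $\sigma\diamond(x_1,1)\diamond\dots\diamond(x_{j-1},1)$.

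By Lemma 7, presenting $(x_1,1),\dots,(x_r,1)$ after $\sigma$ then causes $r$ mind changes. Some member of $\mathcal C$ agrees with the resulting sequence.

**Theorem 8** *The cube of size $k$, the chain of length $k^2$ and the grid of side $k$ each require at least $k$ mind changes.*

PROOF. For $k=1$, each pattern has two members, so one mind change is needed. Let $k\ge2$, and let $\mathbf M$ identify the pattern.

For the cube, go through the points in order. By Lemma 7 with $\tau=\Lambda$, one of the two data about the next point causes a mind change. Present that datum.

For the grid, let $B_1,\dots,B_k$ be the rows. For the chain, let them be the consecutive intervals of length $k$, numbered from the highest to the lowest. Start with $\sigma=\Lambda$. For $i=1,2,\dots,k$, look for an $x\in B_i$ such that $\mathbf M$ does not ignore $(x,0)$ after $\sigma$, and append $(x,0)$ to $\sigma$.

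If all $k$ searches succeed, then $\mathbf M$ makes $k$ mind changes on a sequence with which $\emptyset$ agrees. Otherwise, stop at the first $i$ for which the search fails. Then $\sigma$ consists of negative data about $B_1,\dots,B_{i-1}$, and the points of $B_i$, in increasing order, form a trap after $\sigma$. For a point $x\in B_i$, the two required members are $R_i$ and $R_i-\{x\}$ in the grid, and $\{1,\dots,x\}$ and $\{1,\dots,x-1\}$ in the chain. ∎

We next show that there are no other obstacles. The first lemma is the Ramsey argument used in [LKFS22] to relate the eluder dimension to stars and thresholds.

**Lemma 9** *For each $k\ge1$ there is a number $\ell(k)$ with the following property. If $\mathcal M$ has a $G$-sequence of length $\ell(k)$, then there are a $k$-element set $P=\{x_1,\dots,x_k\}$ and languages $K_1,\dots,K_{k+1}\in\mathcal M$ that either form a $G$-star of size $k$, or satisfy $(K_s\triangle G)\cap P=\{x_1,\dots,x_{s-1}\}$ for all $s$. In the second case, $\mathcal M$ contains the chain of length $k$.*

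PROOF. Colour each pair $s<t$ according to whether $x_t\in K_s\triangle G$. If $\ell(k)$ is large enough, Ramsey's theorem gives a homogeneous set of $k+1$ indices. Renumber them as $1,\dots,k+1$.

If $x_t\in K_s\triangle G$ for all $s<t$, then $(K_s\triangle G)\cap P=P-\{x_s\}$ for $s\le k$, and $K_{k+1}\triangle G\supseteq P$. This is a $G$-star. The other colour gives the second alternative. ∎

The next lemma is where grids enter. In their absence, and that of chains, boundedly many labels suffice to exclude all large $G$-stars.

**Lemma 10** *For each $k\ge1$ there is a number $u(k)$ with the following property. Suppose $\mathcal M$ contains neither the chain of length $k$ nor the grid of side $k$. Then for every $G$ there is a set $U$ of at most $u(k)$ points such that $\{K\in\mathcal M:K\cap U=G\cap U\}$ has no $G$-star of size $k$.*

PROOF. For as long as possible, choose $G$-stars $\Sigma_1,\Sigma_2,\dots$ of size $k$ in $\mathcal M$ such that all languages of $\Sigma_t$ coincide with $G$ on the points of $\Sigma_1,\dots,\Sigma_{t-1}$. It suffices to bound the length of this sequence in terms of $k$, since we can then take $U$ to be the set of all points used.

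Let $\Sigma_t$ have points $y^t_1,\dots,y^t_k$ and languages $K^t_0,\dots,K^t_k$. Since $K^t_0$ differs from $G$ at every $y^t_j$, the stars have pairwise disjoint sets of points.

Give a pair $s<t$ the colour $0$ if all languages of $\Sigma_s$ coincide with $G$ on the points of $\Sigma_t$. Otherwise give it a colour $(a,j)$ such that $y^t_j\in K^s_a\triangle G$. There are at most $k(k+1)+1$ colours. If the sequence is longer than a Ramsey number depending only on $k$, there is a homogeneous set of $2k+1$ indices. Renumber them as $1,\dots,2k+1$.

Suppose the colour is $0$. Take the point sets of $\Sigma_1,\dots,\Sigma_k$ as rows. On their union, $K^i_0\triangle G$ is row $i$, $K^i_j\triangle G$ is row $i$ without $y^i_j$, and $K^{k+1}_0\triangle G$ is empty. So $\mathcal M$ contains the grid of side $k$.

Suppose the colour is $(a,j)$. Then for $s\ne t$ we have $y^t_j\in K^s_a\triangle G$ iff $s<t$. The points $y^{2k}_j,y^{2k-2}_j,\dots,y^2_j$ and the languages $K^{2k+1}_a,K^{2k-1}_a,\dots,K^1_a$ show that $\mathcal M$ contains the chain of length $k$.

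Both cases contradict the hypothesis. ∎

**Theorem 11** *For each $k\ge1$ there is a number $\beta(k)$ with the following property. Let $\mathcal L$ be a class on a finite or infinite domain $Y$ that contains neither the chain of length $k$ nor the grid of side $k$.*

(a) *There are a set $W\subseteq Y$ with $|W|\le\beta(k)$ and sets $G_A\subseteq Y$, for $A\subseteq W$, such that no class $\mathcal L_A=\{L\in\mathcal L:L\cap W=A\}$ has a $G_A$-sequence of length $\ell(k)$.*

(b) *Some iterative learner identifies $\mathcal L$ with at most $\beta(k)$ mind changes.*

(c) *If $Y=N$ and $\mathcal L$ has decidable consistency, then this learner can be taken recursive, with an indexed family as its hypothesis space.*

PROOF. (a) The *$W$-cells* of a class $\mathcal M$ are the classes $\{L\in\mathcal M:L\cap W=A\}$ for $A\subseteq W$. Call $W$ *good* for $\mathcal M$ if for each $W$-cell there is a $G$ such that the cell has no $G$-sequence of length $\ell(k)$. Put $f(-1)=0$ and
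$$f(h)=\max\{1+2f(h-1),\ u(k)(1+f(h-1))\}.$$

We show by induction on $h$ that every class $\mathcal M=\mathcal L[S]$, with $S$ finite and $\mathrm{Ldim}(\mathcal M)\le h$, has a good set of size at most $f(h)$. For the empty class, take $W=G=\emptyset$. Since $f$ is increasing, we may now assume $\mathrm{Ldim}(\mathcal M)=h\ge0$.

*Case 1: for some $x$, both $\mathcal M[x,0]$ and $\mathcal M[x,1]$ have dimension less than $h$.* Take good sets $W_0$ and $W_1$ for these classes, and put $W=\{x\}\cup W_0\cup W_1$. Each $W$-cell of $\mathcal M$ is contained in a $W_b$-cell of $\mathcal M[x,b]$ for some $b$. So $W$ is good.

*Case 2: there is no such $x$.* The two classes cannot both have dimension $h$. So for every $x$ there is exactly one label $G(x)$ with $\mathrm{Ldim}(\mathcal M[x,G(x)])=h$. This defines a set $G$.

Take $U$ from Lemma 10. For each $x\in U$, the induction hypothesis gives a good set $W_x$ for $\mathcal M[x,1-G(x)]$. Put $W=U\cup\bigcup_{x\in U}W_x$, and consider the $W$-cell given by $A$. If $A\cap U=G\cap U$, then the cell has no $G$-star of size $k$. By Lemma 9 it has no $G$-sequence of length $\ell(k)$. If $A$ and $G$ differ at some $x\in U$, then the cell is contained in a $W_x$-cell of $\mathcal M[x,1-G(x)]$. So $W$ is good.

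This completes the induction. By (F2), $\mathcal L$ has a good set $W$ of size at most $w=f(h(k))$. Put $\beta(k)=w+2^w\ell(k)$.

(b) For $A\subseteq W$ and finite $F\subseteq Y$, let
$$\mathrm{cl}_A(F)=\bigcap\{K\triangle G_A:K\in\mathcal L_A,\ F\subseteq K\triangle G_A\},$$
where the empty intersection is $Y$. This set contains $F$ and is monotone in $F$.

A conjecture consists of a set $Z\subseteq W$ and a finite set $F_A$ for each $A\subseteq W$. Initially all these sets are empty. The conjecture names the language $G_Z\triangle\mathrm{cl}_Z(F_Z)$. On receiving $(x,b)$, the learner does the following.

* If $x\in W$ and $b=1$, it adds $x$ to $Z$.
* For every $A$ with $b\ne G_A(x)$ and $x\notin\mathrm{cl}_A(F_A)$, it adds $x$ to $F_A$.

When $x$ is added to $F_A$, some $K\in\mathcal L_A$ has $F_A\subseteq K\triangle G_A$ and $x\notin K\triangle G_A$. So the points added to $F_A$, with these languages, form a $G_A$-sequence in $\mathcal L_A$. There are fewer than $\ell(k)$ of them. Hence the learner makes at most $\beta(k)$ mind changes.

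On an informant for $L\in\mathcal L$, the final value of $Z$ is $A=L\cap W$. We have $L\in\mathcal L_A$ and $F_A\subseteq L\triangle G_A$, so $\mathrm{cl}_A(F_A)\subseteq L\triangle G_A$. Conversely, each $x\in L\triangle G_A$ is presented at some time, and belongs to $\mathrm{cl}_A(F_A)$ from then on. So the final conjecture names $L$.

(c) By induction on $h$, the condition $\mathrm{Ldim}(\mathcal L[S])\ge h$ is recursively enumerable in the finite set $S$. Each of the finitely many sets $G_A$ is empty or arises in Case 2. In the latter case it is recursive: given $x$, search for the unique $b$ with $\mathrm{Ldim}(\mathcal M[x,b])\ge h$.

Now $x\notin\mathrm{cl}_A(F)$ iff some member of $\mathcal L$ agrees with the data $(y,A(y))$ for $y\in W$, the data $(y,1-G_A(y))$ for $y\in F$, and $(x,G_A(x))$. This is decidable. So the updates are recursive, and membership in the named languages is uniformly decidable. ∎

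The number $\beta(k)$ obtained here is very large, and we have not tried to reduce it.

PROOF OF THEOREM 5. If the condition in (a) fails, then $\mathcal L$ contains arbitrarily long chains or arbitrarily large grids, and hence all chains or all grids. A class of infinite VC dimension contains every pattern. So exactly one of the three conditions holds.

In case (a), every restriction of $\mathcal L$ omits the same two patterns, and Theorem 11 gives $m_{\mathcal L}(n)\le\beta(k)$. In case (b), Theorem 8 with $k=\lfloor\sqrt n\rfloor$ gives the lower bound, and Theorem 6 with (F1) gives the upper bound. In case (c), apply Theorem 8 to the cube of size $n$. ∎

For example, the languages with at most $s$ elements fall under (a), the unions of at most two intervals under (b), and the regular languages under (c).

The next theorem shows that the logarithm in Theorem 5(b) cannot be removed. Its random construction is of the kind used for lower bounds in [KPW92] and [CM24].

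**Theorem 12** *There is a constant $c>0$ such that, whenever $12\le d\le n$, the largest value of $\mathrm{mc}(\mathcal C)$ over classes of VC dimension at most $d$ on at most $n$ points lies between $c\sqrt{dn\ln(en/d)}$ and $4\sqrt{dn\ln(en/d)}$.*

PROOF. The upper bound follows from Theorem 6 and (F1).

For the lower bound, let $m$ be large, $p=\sqrt{(\ln m)/m}$ and $r=\lfloor pm/2\rfloor$. Choose $m^2$ subsets of an $m$-element set, called rows, by putting each point into each row independently with probability $p$. We need three properties.

1. *Every row has at least $r$ points.* By Chernoff's bound, this fails with probability at most $m^2e^{-pm/8}$.
2. *Every set of at most $r$ points is disjoint from some row.* A given row misses a given such set with probability at least $(1-p)^r\ge e^{-2pr}\ge1/m$. So this fails with probability at most $2^m(1-1/m)^{m^2}\le(2/e)^m$.
3. *No seven rows have seven points in common.* This fails with probability at most $m^{14}m^7p^{49}$.

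All three bounds tend to $0$. Fix $m_0$ such that, for $m\ge m_0$, rows with these properties exist and $r\ge\frac14\sqrt{m\ln m}$. Let $\mathcal R_m$ consist of $\emptyset$, the rows, and the rows with one point removed.

The VC dimension of $\mathcal R_m$ is at most $12$. To see this, take any $13$ points and fix seven of them. At most six rows contain these seven. Each such row, with at most one point removed, yields at most seven traces on the $13$ points that include the fixed seven. This gives at most $42$ such traces, whereas a cube needs $2^6=64$.

Now put $s=\lfloor d/12\rfloor$ and $m=\lfloor n/s\rfloor$. If $m<m_0$, then $n<m_0d$, and the cube of size $d$ gives the bound for a small enough $c$. Otherwise take $s$ copies of $\mathcal R_m$ on disjoint domains. Let $\mathcal C$ consist of all unions of one member from each copy. It has VC dimension at most $12s\le d$, on at most $n$ points.

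Let $\mathbf M$ identify $\mathcal C$. We build a sequence $\sigma$ by treating the copies in turn, so that some member of $\mathcal C$ always agrees with $\sigma$. In the current copy, append negative data that cause mind changes, until $r$ have been appended or none is available.

If fewer than $r$ are appended, then $\mathbf M$ ignores every negative datum about this copy after $\sigma$. By property 2, some row $R$ of the copy avoids the points used. By property 1 it has at least $r$ points. Any $r$ of them form a trap after $\sigma$: use $R$ and $R-\{x\}$ in this copy, and fixed members agreeing with $\sigma$ in the others. Append the positive data about these $r$ points.

Either way, each copy contributes at least $r$ mind changes. Since $s\ge d/24$ and $m\ge n/(2s)\ge en/d$, the total is at least
$$sr\ge\tfrac1{96}\sqrt{dn\ln(en/d)}.\qquad\blacksquare$$

Both ends of the range in Theorem 5(b) are attained by single classes. Place the classes $\mathcal R_m$, $m\ge m_0$, on disjoint subsets of $N$, and let $\mathcal L$ be their union. It has VC dimension at most $12$, and the proof above with one copy gives $m_{\mathcal L}(n)=\Theta(\sqrt{n\log n})$.

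For the class of initial segments of $N$, cut the domain into consecutive blocks of $\lceil\sqrt n\rceil$ points, the last possibly shorter. Record the first label seen in each block, and every datum whose label differs from the first label of its block. At most one block has both labels, so $2\lceil\sqrt n\rceil$ mind changes suffice. For this class, $m_{\mathcal L}(n)=\Theta(\sqrt n)$.

A learner could try to save memory by changing its mind often and overwriting what it has stored. On grids this does not remove the square root.

**Theorem 13** *Every iterative learner that identifies the grid of side $k\ge2$ uses at least $2^{k/2}/(k+1)$ different conjectures, however many mind changes it makes.*

PROOF. We may assume that it uses fewer than $2^k$ conjectures. There are $k^k$ sequences that give one negative datum from each of $R_1,\dots,R_k$, in that order. More than $(k/2)^k$ of them lead to the same conjecture $q$. So for some $i$, the set $J$ of points of $R_i$ occurring in these sequences has more than $k/2$ elements. For each $x\in J$, fix such a sequence $\sigma_x$ that contains $(x,0)$.

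For $B\subseteq J$ with $|B|=\lfloor|J|/2\rfloor$, let $\tau_B$ list the positive data about $B$. Let $q_B$ be the conjecture reached from $q$ by reading $\tau_B$. For $x\in J-B$, the language $R_i-\{x\}$ agrees with $\sigma_x\diamond\tau_B$, so $q_B$ occurs on an informant for a member of the grid.

Suppose $q_B=q_{B'}$ with $B\ne B'$. Choose $x\in B-B'$ and $x'\in B'-B$. The sequences $\sigma_x\diamond\tau_{B'}$ and $\sigma_{x'}\diamond\tau_B$ lead to the same conjecture. The language $R_i-\{x\}$ agrees with the first, and $R_i-\{x'\}$ with the second. Each sequence contains data about both $x$ and $x'$. A common continuation therefore turns them into informants for these two languages, a contradiction.

Hence the number of conjectures is at least
$$\binom{|J|}{\lfloor|J|/2\rfloor}\ge\frac{2^{|J|}}{|J|+1}\ge\frac{2^{k/2}}{k+1}.\qquad\blacksquare$$

Consider a fixed class of finite VC dimension that contains all grids. By Theorems 6 and 13, its worst-case memory on $n$ points is $\Omega(\sqrt n)$ and $O(\sqrt n\log^{3/2}n)$ bits. For classes that contain all chains but omit some grid, we leave the classification by memory open.

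We now return to the constraint in the question of Lange and Zeugmann. Combining Lemma 9 with the argument of [Jai09] shows that strong monotonicity eliminates the middle case.

**Theorem 14** *Define $s_{\mathcal L}(n)$ like $m_{\mathcal L}(n)$, but allowing only strongly monotonic iterative learners. If the $\emptyset$-sequences in $\mathcal L$ have bounded length, then $s_{\mathcal L}$ is bounded. Otherwise $s_{\mathcal L}(n)=n$ for all $n\ge1$.*

PROOF. In the first case, use on each restriction the learner of Theorem 11(b) with $W=\emptyset$ and $G_\emptyset=\emptyset$. Its mind changes are bounded by the length of the longest $\emptyset$-sequence. It is strongly monotonic because $\mathrm{cl}_\emptyset$ is monotone.

In the second case, collecting the positive points gives $s_{\mathcal L}(n)\le n$. For the lower bound, apply Lemma 9 with $G=\emptyset$ and $k=n$. In either alternative we get a set $P=\{x_1,\dots,x_n\}$ such that, for each $j$, $\mathcal L|P$ has members $L$ and $L'=L\cup\{x_j\}$ with $x_1,\dots,x_{j-1}\in L$ and $x_j\notin L$. This settles $n=1$, so let $n\ge2$.

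Suppose that a strongly monotonic iterative learner for $\mathcal L|P$ ignores $(x_j,1)$ after $\sigma=(x_1,1)\diamond\dots\diamond(x_{j-1},1)$. Let $I$ be an infinite listing of the data common to $L$ and $L'$. The learner converges to a name of $L'$ on $\sigma\diamond(x_j,1)\diamond I$, and hence on $\sigma\diamond I$. A prefix of $\sigma\diamond I$ on which it names $L'$ extends to an informant for $L$. On that informant it must later name $L$, which violates strong monotonicity.

So each of $(x_1,1),\dots,(x_n,1)$ causes a mind change, and the language $P\in\mathcal L|P$ agrees with this sequence. ∎

Finally, we carry Theorem 6 over to the whole of $N$. Here finite VC dimension does not guarantee iterative learnability. Consider the grid with infinitely many infinite rows, which has VC dimension $2$. Given an iterative learner for it, take a stabilizing sequence $\sigma$ for $\emptyset$ [BB75], after which all negative data are ignored. Extend it to a stabilizing sequence $\sigma\diamond\tau$ for a row that $\sigma$ does not mention. Any point of that row not mentioned in $\tau$ contradicts Lemma 7.

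We therefore allow a memory separate from the conjecture, in the spirit of [FKS95]. A *learner with memory* computes its next state from its current state and the current datum, and computes its conjecture from its state. Only the conjectures have to converge.

**Theorem 15** *Let $\mathcal L=\{L_0,L_1,\dots\}$ be a class on $N$ of finite VC dimension $d\ge1$. There is a learner with memory that, on every informant for any $L\in\mathcal L$,*

(a) *converges to the least $i$ with $L_i=L$, and*

(b) *for all $n\ge2$, changes its state only $O(\sqrt{dn\log n})$ times in response to data about points below $n$.*

*The learner is recursive if $L_0,L_1,\dots$ is an indexed family with decidable consistency.*

PROOF. Let $B_j=\{x:2^j-1\le x<2^{j+1}-1\}$, and let $\mathbf M_j$ be the learner of Theorem 6 for $\mathcal L|B_j$. The state has three parts:

* the largest $J$ such that a datum about $B_J$ has been received, initially $0$;
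* the conjectures of $\mathbf M_0,\dots,\mathbf M_J$;
* a finite set of rejected indices, initially empty.

A datum about $B_j$ is passed to $\mathbf M_j$, and every $i\le j$ for which $L_i$ contradicts the datum is rejected. The conjecture is the least unrejected $i\le J$ such that $\mathbf M_j$ currently names $L_i\cap B_j$ for all $j<i$. If there is no such $i$, the conjecture is $0$.

Let $i^*$ be the least index of $L$. It is never rejected. Eventually $J\ge i^*$, and each $\mathbf M_j$ with $j<i^*$ names $L\cap B_j$ forever. From then on $i^*$ qualifies. For $i<i^*$, the language $L_i$ differs from $L$ in some block $B_j$. If $j\ge i$, then $i$ is eventually rejected. If $j<i$, then $i$ eventually fails the comparison with $\mathbf M_j$ forever. This proves (a).

Points below $n$ lie in blocks $B_j$ with $j\le\log_2n$. Data about them change $J$ and the set of rejected indices $O(\log n)$ times. By Theorem 6 and (F1), they change the conjectures of the learners $\mathbf M_j$ at most
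$$\sum_{j\le\log_2n}4\sqrt{2^jd\ln(2^j+1)}=O(\sqrt{dn\log n})$$
times. This proves (b).

If consistency is decidable, then $\mathcal L|B_j$, and hence $\mathbf M_j$, can be computed from $j$. The other operations need only membership tests for the languages $L_i$. ∎

## 4 Acknowledgements

Besides the sources credited above, the proof of Theorem 11 uses two established ideas. The set $G$ in Case 2 is the prediction of Littlestone's standard optimal algorithm [Lit88], and a similar covering by subclasses of smaller dimension is used in [SST26] for classes of finite star number. The updating of the sets $F_A$ is the closure algorithm [Nat87], taken relative to a fixed set as in [Han24].
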